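# THE APPROXIMATION THRESHOLD OF MAXIMUM NON-CLASHING TEACHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maximum Non-Clashing Teaching (MNCT) gives each target of a finite concept class at most $k$ labeled examples and maximizes the number of separated target pairs. For fixed $k$, a configuration LP is known to give ratio $3/4$, but no hardness of approximation was known for the unweighted problem. We characterize its approximation threshold for every fixed $k$, in both the unrestricted and the positive version. The threshold is the limit $\alpha$ of the integrality gaps of the Sherali–Adams lifts of the configuration LP. We give a deterministic polynomial-time $(\alpha-\varepsilon)$-approximation. Conversely, a polynomial-time $(\alpha+\varepsilon)$-approximation would solve 3-SAT with $\nu$ clauses in randomized time $2^{O(\sqrt\nu\log^2\nu)}$. The threshold is computable to any precision, is always less than one, and is at most $7/8$ when $k=1$. The proof compresses an LP solution into a bounded-size object, which serves both as a rounding scheme and as a hardness gadget.

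## 1 INTRODUCTION

In machine teaching, a teacher chooses labeled examples from which a learner must identify a target concept. The non-clashing model of Kirkpatrick et al. (2019) prevents collusion through a condition on pairs: any two targets must disagree on an example chosen for one of them. Deciding whether one example per target suffices is NP-hard.

Anonymous (2026) therefore fixed the budget $k$ and proposed maximizing the number of separated pairs. This is MNCT, or MNCT$^+$ when only positive examples are allowed. That paper gives a $3/4$-approximation for each fixed $k$. Its inapproximability results need either pair weights or an unbounded budget. It asks for the optimal thresholds, in particular for the unrestricted version and for individual budgets. We answer this question for the unweighted problems.

An example shows where the difficulty lies. Give each target $C_u$ an example $x_u\in C_u$. For each pair $u,v$, let one coin decide which one of $x_u\notin C_v$ and $x_v\notin C_u$ holds. Choosing $x_u$ for $C_u$ separates all pairs, as in the tournament classes of Simon (2023). With two independent coins per pair, the same choice separates about $3/4$ of them. A reduction can try to hide the first situation inside the second by giving each target many candidate examples.

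However, a target may also choose examples intended for other targets, and there are no weights with which to switch pairs off. We do not try to prevent these unintended solutions. We show that they are exactly what an efficient algorithm can imitate.

### 1.1 Related Work

The exact complexity of non-clashing teaching has been studied by Kirkpatrick et al. (2019), Ganian et al. (2025), Bhore et al. (2026), and Khazaliya and Kuske (2026). The closest work is Anonymous (2026), which also proves that $1-1/e$ is optimal for MNCT$^+$ when $k$ is part of the input.

Our theorem is modeled on that of Raghavendra (2008), who showed that an SDP gap is the threshold of every bounded-alphabet constraint satisfaction problem under the Unique Games Conjecture. Raghavendra and Steurer (2009) round that SDP through a bounded-size instance and compute its gap. These results do not cover MNCT, whose alphabet grows with the input and whose constraints all come from one matrix.

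Dense problems with large alphabets have quasi-polynomial approximation schemes and are hard in general under subexponential reductions (Aaronson et al., 2014; Manurangsi and Raghavendra, 2017; Golowich, 2026). Those reductions choose each constraint freely, so they give no threshold for MNCT.

We borrow several tools. Conditioning a relaxation to remove correlations follows Barak et al. (2011) and Raghavendra and Tan (2012). Choosing a fine representative cell inside each coarse cell follows Alon et al. (2000), in an entropy form close to Tao (2006). Smoothness of games goes back to Khot (2002). Our games use the test of Polishchuk and Spielman (1994) and a standard repetition argument (Raz, 1998; Parnafes et al., 1997; Barak et al., 2009).

### 1.2 Our Contributions

Let $\alpha_k$ and $\alpha_k^+$ be the limiting Sherali–Adams gaps of MNCT and MNCT$^+$ (Definition 2.1).

**Theorem 1.1.** *Fix $k$ and either version, and let $\alpha$ be its limiting gap. For every $\varepsilon>0$:*

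*(a) There is a deterministic polynomial-time $(\alpha-\varepsilon)$-approximation.*

*(b) A randomized polynomial-time $(\alpha+\varepsilon)$-approximation, even for the optimum value alone, would decide 3-SAT with $\nu$ clauses in bounded-error randomized time $2^{O(\sqrt\nu\log^2\nu)}$.*

*(c) The number $\alpha$ can be computed to within $\varepsilon$.*

Table 1: Thresholds of the unweighted problems, in the sense of Theorem 1.1. No hardness of approximation was previously known for these rows.

| Problem | Budget | Previous ratio | Threshold |
|---|---|---|---|
| MNCT, MNCT$^+$ | $k=1$ | $3/4$ | $\alpha_1,\alpha_1^+\in[3/4,\,7/8]$ |
| MNCT | fixed $k\ge2$ | $3/4$ | $\alpha_k\in[1-2^{-k},\,1)$ |
| MNCT$^+$ | fixed $k\ge2$ | $3/4$ | $\alpha_k^+\in[3/4,\,47/48]$ |
| MNCT | $k$ in the input | $1-1/e$ | $\min\{\alpha_1,\alpha_2\}$ |

Part (b) is an explicit reduction. It does not assume the Exponential Time Hypothesis, whose counting version a recent preprint claims to refute (arXiv:2612.34699). The time in (b) is far smaller than what contradicting that hypothesis requires, and we know of no algorithm achieving it. NP-hardness is not to be expected, because a quasi-polynomial approximation scheme exists (Remark 4.4). We do not obtain a closed form for $\alpha$, and the exponent in (a) grows very rapidly with $1/\varepsilon$.

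Statements marked "*" are proved in the appendix.

## 2 PRELIMINARIES AND PROBLEM DEFINITION

An instance is a class $\mathcal C$ of $m\ge2$ distinct subsets of $\mathcal X$, given as a matrix of size $N=m|\mathcal X|$. A *configuration* is a tuple $S\in\mathcal X^k$, and $C(S)\in\{0,1\}^k$ lists its labels under $C$. A teaching map $T$ gives each target $C$ a configuration $S_C$. In the positive version, entries outside $C$ are discarded. Extra examples never hurt, so the optimum is the same as for teaching sets of size at most $k$.

For MNCT, let $\varphi(\sigma,y,\sigma',y')$ indicate that $y\ne\sigma$ or $y'\ne\sigma'$. For MNCT$^+$, let it indicate that $\sigma_i>y_i$ or $\sigma'_i>y'_i$ for some $i$. If $T$ separates $\mathrm{sep}(T)$ unordered pairs, its value is
$$\mathrm{val}(T)=\mathbb E_{C,C'}\,\varphi\big(C(S_C),C'(S_C),C'(S_{C'}),C(S_{C'})\big)=2\,\mathrm{sep}(T)/m^2 .$$
Random targets are always uniform and independent. The maximum value is OPT.

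**Definition 2.1.** For $t\ge2$, a *level-$t$ solution* gives, for each set of at most $t$ targets, a joint distribution of their configurations, with consistent marginals. Its value is the expectation above under these distributions. Let $\mathrm{SA}_t$ be the largest value, let $g_t=\inf_{\mathcal C}\mathrm{OPT}/\mathrm{SA}_t$, and let $\alpha=\lim_{t\to\infty}g_t$.

This LP is solvable in time $N^{O(kt)}$ and is exact when $m\le t$. Level two has the value of the configuration LP of Anonymous (2026) with $r=k$. The analysis in that paper thus gives $3/4\le g_2\le g_3\le\cdots$.

The next lemma allows us to work with additive errors.

**Lemma 2.2 (\*).** *For $0<\delta\le1/2$, a map of value at least $\min\{(1-\delta)\mathrm{SA}_2,\ \delta/2\}$ can be found in time $N^{O(k)}$.*

**Rounded distributions.** Given a precision $\varepsilon$ and a distribution $P$ on a finite set $A$, round each probability down to a multiple of $\varepsilon/|A|$ and renormalize. The result $P^\circ$ satisfies $P\ge(1-\varepsilon)P^\circ$ and belongs to a fixed finite set.

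**Correlation.** We write $d$ for total variation distance and use Pinsker's inequality in the form $d\le\sqrt{\mathrm{KL}}$. Let $f(\xi,C)$ take at most $q$ values. For a law $\lambda$ of $\xi$, consider the distance between the joint law of $(f(\xi,C),f(\xi,C'))$ and the product of its marginals. Its average over $C,C'$ is $\mathrm{corr}_f(\lambda)$. We omit $f$ when $f(S,C)=C(S)$.

Let $Z_1,Z_2,\dots$ be random targets independent of a pair $(W,\xi)$. Put $Y_i=f(\xi,Z_i)$ and $h_\ell=H(Y_{\ell+1}\mid W,Z_{\le\ell+1},Y_{\le\ell})$. By symmetry, $h_\ell-h_{\ell+1}=I(Y_{\ell+1};Y_{\ell+2}\mid W,Z_{\le\ell+2},Y_{\le\ell})$. Hence
$$\ln q\ge h_0\ge h_1\ge\dots\ge0,\qquad \mathbb E\,\mathrm{corr}_f\big(\mathrm{law}(\xi\mid W,Z_{\le\ell},Y_{\le\ell})\big)\le\sqrt{h_\ell-h_{\ell+1}}. \tag{1}$$

## 3 TEMPLATES

A template describes a random concept class in which every target owns many *groups* of $w\ge k$ examples. A *pattern* is an element of $\{0,1\}^w$, and a *color* is a distribution on patterns. Colors specify how one target labels the groups of another.

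### 3.1 The planted value

When applied to patterns, $\varphi$ reads their first $k$ bits. Let $\Phi(\sigma,\kappa,\sigma',\kappa')$ be the maximum of $\mathbb E\,\varphi(\sigma,y,\sigma',y')$ over couplings of $y\sim\kappa$ and $y'\sim\kappa'$. It is 1-Lipschitz in each color with respect to $d$.

**Definition 3.1.** A *template* $\mathcal T$ consists of the following finite rational data:

- a set of *types*, with a distribution $p$ of full support;
- a pattern $\sigma_\theta$ for each type $\theta$;
- for each pair of types, a law $J_{\theta\theta'}$ of a pair of colors $(\kappa,\kappa')$, such that $J_{\theta'\theta}$ is its transpose.

Write $R_{\theta\theta'}$ for the first marginal of $J_{\theta\theta'}$. The *planted value* is
$$\mathrm{pl}(\mathcal T)=\mathbb E_{\theta,\theta'\sim p}\ \mathbb E_{(\kappa,\kappa')\sim J_{\theta\theta'}}\Phi(\sigma_\theta,\kappa,\sigma_{\theta'},\kappa').$$
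The template is *separating* if $\mathbb E_{\kappa\sim R_{\theta\theta'}}\kappa(\sigma_\theta)<1$ for all $\theta,\theta'$.

Let $\mathcal Q_\varepsilon$ be the set of rounded colors of width $k+2$. A template is *$\varepsilon$-rounded* if every $R_{\theta\theta'}$ is a rounded distribution on $\mathcal Q_\varepsilon$.

### 3.2 The strategy value

An *anchor set* is a finite list of *owners*, each with a type and finitely many groups. Owners and groups are both called *items*, and using a group counts as using its owner.

A player's *view* is generated by independent draws as follows. Draw a type $\theta\sim p$. For each anchor owner, of type $\tau$ say, draw a color from $R_{\tau\theta}$. For each group of that owner, draw a pattern from this color.

A *strategy* consists of an anchor set and a randomized rule that maps a view to $k$ examples. The examples come from the anchor groups and from $k$ *own groups*, on which the player has pattern $\sigma_\theta$.

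To evaluate a strategy, let two players follow it independently, with types $\theta,\theta'$, and draw $(\kappa,\kappa')\sim J_{\theta\theta'}$. The second player labels the own groups of the first with independent patterns from $\kappa$. The first labels those of the second with independent patterns from $\kappa'$. The payoff is $\varphi$ applied to the labels of the chosen examples. Let $\mathrm{str}(\mathcal T)$ be the supremum of the expected payoff over all strategies.

For the analysis, we also let a player *request* fresh items. It may request an owner of any type $\tau$, specifying its own color there from the support of $R_{\tau\theta}$. It may request a group of an anchor or requested owner, specifying its own pattern from the support of its color at that owner. The other player's colors and patterns on requested items are drawn afresh by the rules for views.

A *plan* records a player's type, its choices, and its own colors and patterns on the at most $2k$ items it uses. With at most $L\ge2$ anchor items, there are $L^{O(1)}$ plans. Constants in this section depend on $k$, $w$, and the numbers of types and colors.

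**Lemma 3.2 (\*).** *Suppose there are at most $L$ anchor items. Let both players draw a view and a plan independently from a law whose view marginal is at most $e^D$ times the usual one. Consider the items used with probability at most $f$. Replacing every use of such an item by a request changes the expected payoff by $O(\sqrt{f(D+\ln L)})$.*

**Lemma 3.3 (\*).** *Allowing requests does not change $\mathrm{str}(\mathcal T)$. Moreover, given $K$ and $\varepsilon$, one can compute a finite list of strategies without requests such that every $\varepsilon$-rounded template with at most $K$ types has a strategy of payoff at least $\mathrm{str}(\mathcal T)-\varepsilon$ on the list.*

## 4 A ROUNDING ALGORITHM BASED ON TEMPLATES

### 4.1 Conditioning the relaxation

We append two *tags* $x_C^0,x_C^1$ to every configuration of $C$, so that $w=k+2$. Their only purpose is to make the template separating, which will keep the targets in the reduction distinct.

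**Lemma 4.1 (\*).** *For every $\zeta>0$ and all large enough $m$, tags can be found in polynomial time such that $(C(x_C^0),C(x_C^1))=(0,1)$ for all but $\zeta m$ targets, and every $f:\mathcal C\to[0,1]$ satisfies*
$$\mathbb E_{C'}\big|\mathbb E_C\,f(C)\big(C'(x_C^1)-C'(x_C^0)\big)\big|\le\zeta .$$

A *fractional map* is a finite probability space whose points $\omega$ carry a target $C_\omega$, a pattern $\sigma_\omega$, and a distribution $\lambda_\omega$ on tagged configurations of $C_\omega$. We require that $C_\omega$ be uniform and that $C_\omega(S)=\sigma_\omega$ on the support of $\lambda_\omega$. Write $\lambda_\omega[C]$ for the law of $C(S)$ when $S\sim\lambda_\omega$. The value of the fractional map is
$$\mathbb E_{\omega,\omega'}\,\Phi\big(\sigma_\omega,\lambda_\omega[C_{\omega'}],\sigma_{\omega'},\lambda_{\omega'}[C_\omega]\big),$$
where $\omega,\omega'$ are independent.

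**Lemma 4.2 (\*).** *For every $0<\gamma<1$ and every large enough constant $t$, one can compute in polynomial time a fractional map of value at least $\mathrm{SA}_t-\gamma$ with $\mathbb E_\omega\mathrm{corr}(\lambda_\omega)\le\gamma$.*

### 4.2 Extracting a template and simulating its strategies

**Theorem 4.3.** *For every small rational $\varepsilon>0$, there are computable constants $t,K$ and a deterministic polynomial-time algorithm with the following property. On an instance with $m\ge t$, it outputs a teaching map $T$ and a separating $\varepsilon$-rounded template $\mathcal T$ with at most $K$ types such that*
$$\mathrm{pl}(\mathcal T)\ge\mathrm{SA}_t-O(\varepsilon),\qquad \mathrm{val}(T)\ge\mathrm{str}(\mathcal T)-O(\varepsilon).$$
*The implied constants depend only on $k$.*

*Proof.* **Parameters.** Let $q=|\mathcal Q_\varepsilon|$, and let $q'$ be the number of rounded distributions on $\mathcal Q_\varepsilon$. Put $K(\ell)=q^\ell2^w(q')^{q^\ell}$. Let $L(\ell)\ge1$ bound the number of anchor items in the list of Lemma 3.3 for $K(\ell)$. Define
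$$\beta(\ell)=\frac{\varepsilon}{L(\ell)},\qquad b(\ell)=\Big\lceil\frac{\ln K(\ell)}{\varepsilon^2}+\frac{\ln q}{\varepsilon^2\beta(\ell)^2}\Big\rceil .$$
Set $\ell_0=0$ and $\ell_{s+1}=\ell_s+b(\ell_s)$ for $0\le s\le\varepsilon^{-2}\ln q$, and let $\bar\ell$ be the last term. Apply Lemmas 4.1 and 4.2 with $\zeta=\varepsilon^2q^{-2\bar\ell}$ and $\gamma=\varepsilon\min_s\beta(\ell_s)$. Choose $t\ge1/\varepsilon$ large enough for both, and put $K=K(\bar\ell)$.

**Cells.** Let $\kappa(\omega,C)=\lambda_\omega[C]^\circ$. Apply (1) with $\xi=\omega$, $f=\kappa$, and trivial $W$. For some $\ell=\ell_s$, writing $b=b(\ell)$ and $\beta=\beta(\ell)$, we have $h_\ell-h_{\ell+b}\le\varepsilon^2$. For some $\ell'\in[\ell,\ell+b)$, we also have $h_{\ell'}-h_{\ell'+1}\le\varepsilon^2\beta^2$.

Draw $Z_1,\dots,Z_{\ell'}$. The values of $Y_{\le\ell}$ partition the points $\omega$ into *coarse cells*, and the values of $Y_{\le\ell'}$ partition them into *fine cells*. A fine cell is *good* if:

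- its mass is at least $\varepsilon q^{-\ell'}$;
- its conditional law has $\mathrm{corr}_\kappa\le\beta$;
- the average of $\mathrm{corr}(\lambda_\omega)$ over it is at most $\beta$.

By (1) and Markov's inequality, the other fine cells have expected total mass at most $3\varepsilon$. In each coarse cell $A$, draw a fine cell $A^*$ with probability proportional to mass. If it is not good, replace it by any good cell, provided one exists.

**Types.** For a set $B$ of points, let $F_B(C)$ be the law of $\kappa(\omega,C)$ given $\omega\in B$. The type of $\omega$ consists of its coarse cell, its pattern $\sigma_\omega$, and the list of $F_{A^*}(C_\omega)^\circ$ over all coarse cells $A$. There are at most $K(\ell)$ types. Write $A(\theta)$ for the coarse cell of type $\theta$. We claim that
$$\Delta=\mathbb E_{\theta,C}\ d\big(F_\theta(C),F_{A(\theta)^*}(C)\big)$$
has expectation $O(\varepsilon)$.

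With the cells and types fixed, take $b$ new random targets $Z'_i$, and put $Y'_i=\kappa(\omega,Z'_i)$. Then
$$b\,H(Y'_1\mid Z'_1,\theta)\ \ge\ H(Y'_{\le b}\mid Z'_{\le b},\theta)\ \ge\ H(Y'_{\le b}\mid Z'_{\le b},A)-\ln K(\ell).$$
The last entropy has expectation $h_\ell+\dots+h_{\ell+b-1}\ge b(h_\ell-\varepsilon^2)$. Hence $I(Y'_1;\theta\mid Z'_1,A)$ has expectation at most $2\varepsilon^2$. The mean distance from $F_\theta(C)$ to $F_{A(\theta)}(C)$ is therefore at most $2\varepsilon$.

Passing from $A$ to the fine cell drawn inside it costs at most $\sqrt{h_\ell-h_{\ell'}}\le\varepsilon$ on average. Replacements cost at most $3\varepsilon$. This proves the claim. Fix an outcome in which both $\Delta$ and the mass of cells that are not good are $O(\varepsilon)$. A good cell then exists, so every $A^*$ is good.

**The template.** Let $p$ be the law of the type, and let $\sigma_\theta$ be the pattern it records. Put $R_{\theta\theta'}=F_{A(\theta)^*}(C_{\omega'})^\circ$, which is the same for all $\omega'$ of type $\theta'$.

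Let $J^0_{\theta\theta'}$ be the law of $(\kappa(\omega,C_{\omega'}),\kappa(\omega',C_\omega))$ given the two types. Its marginals are at mean distance at most $\Delta+\varepsilon$ from $R_{\theta\theta'}$ and $R_{\theta'\theta}$. Correct each coordinate through an optimal coupling, using the same correction in $J^0_{\theta\theta'}$ and in its transpose. This gives laws $J_{\theta\theta'}$ with the required marginals, at mean distance $O(\varepsilon)$ from $J^0_{\theta\theta'}$. The planted value is thus at least $\mathrm{SA}_t-O(\varepsilon)$.

The last two bits of the color $\kappa(\omega,C)$ are deterministic: they are the labels that $C$ gives to the tags of $C_\omega$. Call $C$ *exceptional* if, for some $A$, every color in the support of $F_{A^*}(C)^\circ$ ends in $01$. For this $A$,
$$\mathbb E\big[C(x^1_{C_\omega})-C(x^0_{C_\omega})\mid\omega\in A^*\big]\ge1-2\varepsilon\ge1/2 .$$
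Apply Lemma 4.1 with $f(\cdot)=\Pr[\omega\in A^*\mid C_\omega=\cdot\,]$. By Markov's inequality, at most a $2\zeta q^{\ell+\ell'}/\varepsilon\le2\varepsilon$ fraction of the targets are exceptional.

The type of $\omega$ determines whether $C_\omega$ is exceptional. Delete these types, delete those whose pattern does not end in $01$, and renormalize $p$. This removes mass $O(\varepsilon)$ and leaves a separating template $\mathcal T$.

**Simulation.** Take a listed strategy of payoff at least $\mathrm{str}(\mathcal T)-\varepsilon$. For each anchor owner $o$, of type $\tau$ say, draw $\omega_o$ from $A(\tau)^*$. For each of its groups $g$, draw $S_g\sim\lambda_{\omega_o}$. All targets share these draws.

Each target $C$ privately draws $\omega$ given $C_\omega=C$. This determines its type, and it acts arbitrarily if that type was deleted. Its own groups are $k$ independent samples from $\lambda_\omega$.

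To build its view, $C$ uses the following *filter*, which turns a sample $x\sim P$ into a sample from $P^\circ$. With probability $(1-\varepsilon)P^\circ(x)/P(x)$, keep $x$ and call it *clean*. Otherwise, draw afresh from $P^\circ$. The output is independent of the event of being clean, which has probability $1-\varepsilon$.

At each owner $o$, the target filters the color $\kappa(\omega_o,C)\sim F_{A(\tau)^*}(C)$. If the color is clean, it filters each pattern $C(S_g)\sim\lambda_{\omega_o}[C]$. Otherwise, it draws the patterns from the output color. The result has exactly the law of a view of its type, and $C$ applies the strategy to it. Given this view, any particular group and its owner are both clean with probability at least $1-2\varepsilon$. In that case the simulated pattern is the true one.

Now take two random targets. They coincide with probability at most $\varepsilon$. We make their filter outputs independent, including the clean events, in two steps. First, give them independent copies of each $S_g$, conditionally on $\omega_o$. This costs at most $\beta$ per group in mean total variation. Each target's output at $o$ now depends on $\omega_o$ only through its own color. Second, make these two colors independent, at a cost of at most $\beta$ per owner. The total cost is at most $L(\ell)\beta=\varepsilon$.

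In the resulting experiment, condition on both views and both choices. The at most $4k$ anchor labels entering the payoff are all true, except with probability $8k\varepsilon$. On own groups, replacing $\lambda_\omega[C']$ by $\kappa(\omega,C')$ and $J^0$ by $J$ costs $O(\varepsilon)$. The experiment is now the one defining the payoff of the strategy. Hence $\mathbb E\,\mathrm{val}(T)\ge\mathrm{str}(\mathcal T)-O(\varepsilon)$.

**Derandomization.** There are constantly many shared draws, each with polynomially many outcomes, so we enumerate them. Given the shared draws, the targets choose independently from explicit distributions. The method of conditional expectations completes the algorithm. □

## 5 HARDNESS OF APPROXIMATION

### 5.1 Planting a game in a template

An *agreement game* $\mathcal G$ has $n$ vertices, nonempty label sets $\Sigma_u$, and maps $\pi_{uv}:\Sigma_u\to\Lambda$ for $u\ne v$. A labeling $(a_u)$ satisfies $\{u,v\}$ if $\pi_{uv}(a_u)=\pi_{vu}(a_v)$. Let $\mathrm{val}(\mathcal G)$ be the largest fraction of pairs satisfied.

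Two distinct labels of $u$ *collide at $v$* if they have the same image under $\pi_{uv}$. The game is *smooth* if any two distinct labels of a vertex collide at no more than $n/\ln^5n$ vertices. It is *$t$-locally satisfiable* if the vertex sets of size at most $t$ carry consistent distributions on labelings that satisfy all their internal pairs.

Given $\mathcal T$ and $\mathcal G$, we construct a random instance, making independent draws at each step.

1. Give each vertex $u$ a type $\theta_u\sim p$.
2. For each pair $\{u,v\}$, draw $(\kappa_{uv},\kappa_{vu})\sim J_{\theta_u\theta_v}$.
3. For each pair and each $z\in\Lambda$, draw $(\xi_{uv}(z),\xi_{vu}(z))$ from a coupling attaining $\Phi(\sigma_{\theta_u},\kappa_{uv},\sigma_{\theta_v},\kappa_{vu})$.
4. Make each vertex a target, and create a group $(u,a)$ of $w$ examples for each $a\in\Sigma_u$. Its owner $u$ has pattern $\sigma_{\theta_u}$ on it. Every other target $v$ has pattern $\xi_{uv}(\pi_{uv}(a))$.

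**Theorem 5.1.** *Fix a separating template $\mathcal T$, and let $\mathcal G$ be smooth with $n^{O(1)}$ labels. As $n\to\infty$, the following hold with probability $1-o(1)$.*

*(i) The targets are distinct.*

*(ii) If $\mathrm{val}(\mathcal G)=1$, then $\mathrm{OPT}\ge\mathrm{pl}(\mathcal T)-o(1)$. If $\mathcal G$ is $t$-locally satisfiable, then $\mathrm{SA}_t\ge\mathrm{pl}(\mathcal T)-o(1)$.*

*(iii) $\mathrm{OPT}\le\mathrm{str}(\mathcal T)+k^2\,\mathrm{val}(\mathcal G)+o(1)$.*

*Proof.* (i) Condition on the types. With high probability each occurs $\Omega(n)$ times. Fix $u\ne v$. If $v$ has pattern $\sigma_{\theta_u}$ on a group of $u$ with probability zero, the two targets differ. Otherwise, since $\mathcal T$ is separating, the pattern of $v$ on a group owned by any third vertex of type $\theta_u$ is nonconstant. Each such owner independently distinguishes $u$ from $v$ with constant probability. Thus $u$ and $v$ coincide with probability $e^{-\Omega(n)}$, and a union bound applies.

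(ii) Let $u$ choose the first $k$ examples of $(u,a_u)$, where the labels come from the satisfying labeling or from the local distributions. Each pair has expected payoff $\mathrm{pl}(\mathcal T)$. Disjoint pairs contribute independently, so Chebyshev's inequality applies.

(iii) Fix $\varepsilon>0$ and put $L=\ln^2n$. A *description* lists the $k$ examples of each target, together with claimed values for its own colors and patterns on the items it uses. There are $e^{O(n\ln n)}$ descriptions, and every teaching map has a truthful one.

Fix a description. An item is *heavy* if at least $n/L$ targets use it. Let $H$ be the set of the at most $2kL$ heavy items. Let $V_H$ contain the vertices that are not heavy owners and at which no two heavy groups of one owner collide. By smoothness, $|V_H|=n-o(n)$.

Given the types of the heavy owners, the vertices of $V_H$ have independent views on the anchor set $H$, with the usual law. The description gives each of them a plan. Heavy items are anchors, groups it owns are own groups, and all other items are requests.

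Call an ordered pair of distinct vertices $u,v\in V_H$ *regular* if:

- neither owns a group used by the other;
- no group used by $u$ collides at $v$ with another group of the same owner that is heavy or used by $u$, and likewise with $u,v$ exchanged;
- whenever $u$ uses $(u,a)$ and $v$ uses $(v,a')$, we have $\pi_{uv}(a)\ne\pi_{vu}(a')$.

The first condition fails for an $O(1/n)$ fraction of pairs, and the second for an $O(L^2/\ln^5n)$ fraction. The third fails for at most a $k^2\mathrm{val}(\mathcal G)$ fraction, as is seen by labeling each vertex with a random own group that it uses.

**Step 1: items that are not heavy behave as requests.** Let $X$ be the total payoff of the regular pairs, using the claimed labels for each target on its own choices. Condition on all types and on the views of $V_H$. The expected payoff of a regular pair is then exactly the expected template payoff $\Psi_{uv}$ of its two plans and views. Indeed, regularity ensures that the remaining patterns involved come from different draws in step 3 of the construction.

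The sum $X$ now depends on independent variables of two kinds. The first is the entire data of a pair $\{o,v\}$ containing no heavy owner. The second is a pattern $\xi_{ov}(z)$, with $o$ heavy, that is not part of a view. Let $c_e$ count the regular pairs $(u,v)$ for which variable $e$ determines a label of $v$ on a choice of $u$. Changing $e$ changes $X$ by at most $2c_e$.

For the first kind, $c_e\le2n/L$ and $\sum c_e\le kn^2$. For the second kind, $\sum c_e^2$ is at most the number of tuples $(v,u,g,u',g')$ in which $u$ uses $g$, $u'$ uses $g'$, and $g,g'$ are non-heavy groups that are equal or collide at $v$. There are at most $kn^3/L+k^2n^3/\ln^5n$ such tuples. Altogether, $\sum c_e^2=O(n^3/L)$.

By McDiarmid's inequality, $X$ exceeds its conditional mean by $\varepsilon n^2$ with probability $e^{-\Omega(\varepsilon^2nL)}$. We can therefore take a union bound over descriptions. With high probability, every teaching map satisfies
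$$\mathrm{val}(T)\le\mathbb E_{u,v\in V_H}\Psi_{uv}+k^2\mathrm{val}(\mathcal G)+\varepsilon+o(1). \tag{2}$$

**Step 2: the plans do no better than a strategy.** Take plans $s,s'$ and an assignment $y$ of colors and patterns to the anchor items of $s'$. Let $G(s,s',y)$ be the fraction of vertices in $V_H$ with plan $s$ whose view agrees with $y$. The average in (2) is a function $\Psi(G)$ of this table, because each player's view matters only on the items used by the other. The table has $\mathrm{polylog}\,n$ entries. So there are $e^{\mathrm{polylog}\,n}$ choices for $H$, the types of its owners, and $G$.

Fix such a choice. Let $\rho>0$ be the probability that the views admit legal plans with table $G$. Condition on this event, and select such plans for each outcome. By superadditivity of divergence from a product measure and by convexity, the view of a uniformly random $v\in V_H$ has divergence at most $\ln(1/\rho)/|V_H|$ from the usual law.

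The joint law of this view and its plan has table exactly $G$. The conditional law of the plan given the view defines a strategy with requests. Pinsker's inequality and Lemma 3.3 give
$$\Psi(G)\le\mathrm{str}(\mathcal T)+2\sqrt{\ln(1/\rho)/|V_H|}.$$
Thus a table with $\Psi(G)>\mathrm{str}(\mathcal T)+\varepsilon$ is attainable with probability $e^{-\Omega(\varepsilon^2n)}$. A union bound and (2) prove (iii). □

### 5.2 Tightness of the relaxation

**Lemma 5.2.** *Every separating template satisfies $\mathrm{str}(\mathcal T)\ge\alpha\,\mathrm{pl}(\mathcal T)$.*

*Proof.* Fix $t$ and a large prime $n$. Take $\mathbb F_n$ as the vertex set and the polynomials of degree less than $t$ as labels. Put $\pi_{uv}(a)=a(v)+c_{uv}$, with independent uniform $c_{uv}\in\mathbb F_n$. This game is smooth.

A fixed labeling satisfies each pair independently with probability $1/n$. A Chernoff bound over the $n^{tn}$ labelings shows that some choice of the $c_{uv}$ gives value $o(1)$.

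On each set of at most $t$ vertices, take the uniform distribution on labelings satisfying all internal pairs. Adding a vertex prescribes at most $t-1$ values of its polynomial, so all labelings have the same positive number of extensions. These distributions are therefore consistent.

Theorem 5.1 now gives $\mathrm{str}(\mathcal T)+o(1)\ge g_t(\mathrm{pl}(\mathcal T)-o(1))$. Let $n\to\infty$, and then let $t\to\infty$. □

### 5.3 The approximation threshold

**Lemma 5.3 (\*).** *For every fixed $\delta>0$, a 3-CNF formula with $\nu$ clauses can be converted in time $2^{O(\sqrt\nu\log^2\nu)}$ into a smooth agreement game with $n\ge\nu$ vertices and $|\Sigma_u|,|\Lambda|\le n$. Its value is one if the formula is satisfiable, and at most $\delta$ otherwise.*

*Proof of Theorem 1.1.* We may assume that $\varepsilon$ is small. Apply Theorem 4.3 with precision $\varepsilon'$ equal to a sufficiently small multiple of $\varepsilon^2$.

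(a) If $m<t$, use exhaustive search. Otherwise, Theorem 4.3 and Lemma 5.2 give a map of value at least $\alpha\,\mathrm{SA}_t-O(\varepsilon')$. This is an $(\alpha-\varepsilon)$-approximation when $\mathrm{OPT}\ge\varepsilon/2$. When $\mathrm{OPT}<\varepsilon/2$, Lemma 2.2 with $\delta=\varepsilon$ gives ratio $1-\varepsilon$. Return the better of the two maps.

(b) Theorem 6.1, whose proof does not use this part, lets us assume $\alpha+\varepsilon\le1$. Since $g_t\le\alpha$, some instance has $\mathrm{OPT}\le(\alpha+\varepsilon/4)\mathrm{SA}_t$. The LP is not exact on it, so $m>t$. Lemma 2.2 with $\delta=\varepsilon/2$ shows that $\mathrm{OPT}\ge\varepsilon/4$. The map produced by Theorem 4.3 has value at most OPT, so the accompanying template satisfies
$$\mathrm{pl}(\mathcal T)\ge\varepsilon/8,\qquad \mathrm{str}(\mathcal T)\le\mathrm{OPT}+O(\varepsilon')\le(\alpha+\varepsilon/2)\,\mathrm{pl}(\mathcal T). \tag{3}$$

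This template is a constant, independent of the formula. Plant in it the game of Lemma 5.3 with $\delta=\varepsilon^2/(32k^2)$. The construction takes time $\mathrm{poly}(n)=2^{O(\sqrt\nu\log^2\nu)}$. By Theorem 5.1, with high probability a satisfiable formula gives optimum at least $\mathrm{pl}(\mathcal T)-o(1)$. An unsatisfiable one gives at most $(\alpha+3\varepsilon/4)\mathrm{pl}(\mathcal T)+o(1)$. An $(\alpha+\varepsilon)$-approximation distinguishes these cases, after constantly many repetitions if it is randomized.

(c) Consider the separating $\varepsilon'$-rounded templates with at most $K$ types and planted value at least $\varepsilon/16$. By Lemma 5.2 and (3), their infimum of $\mathrm{str}/\mathrm{pl}$ lies in $[\alpha,\alpha+\varepsilon/2]$. Lemma 3.3 approximates $\mathrm{str}$ within $\varepsilon'$ by a finite maximum. There are finitely many choices of the patterns and of $R$. For each, $(p,J)$ ranges over a rational polytope on which the planted value and the listed payoffs are explicit polynomials. A sufficiently fine grid search computes $\alpha$ to within $\varepsilon$. □

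## 6 BOUNDS ON THE THRESHOLDS

By Lemma 5.2, every separating template gives an upper bound on $\alpha$. Templates with a single type already show that the threshold is below one.

**Theorem 6.1 (\*).** *For every $k$, we have $1-2^{-k}\le\alpha_k<1$ and $\alpha_k^+\le47/48$. Moreover, $\alpha_1,\alpha_1^+\le7/8$. For MNCT, ratio $1-2^{-k}$ is attainable in time $\mathrm{poly}(N,k)$.*

For $k\ge3$, this last ratio is at least $7/8\ge\alpha_1$. Combining it with Theorem 1.1 for $k=1,2$ gives the following.

**Corollary 6.2.** *When $k$ is part of the input, Theorem 1.1 holds for MNCT with $\alpha=\min\{\alpha_1,\alpha_2\}$.*

## 7 CONCLUSION

For every fixed budget, the limiting Sherali–Adams gap is the approximation threshold of MNCT and MNCT$^+$, unless 3-SAT has a randomized $2^{O(\sqrt\nu\log^2\nu)}$-time algorithm. Theorems 4.3 and 5.1 use only that $\varphi$ is a symmetric rational payoff in $[0,1]$. They therefore apply to other objectives in which each row of a binary matrix chooses $k$ columns and pairs of rows are scored on the chosen entries. We leave open the numerical value of $\alpha_1$, the rate at which $\alpha_k$ tends to one, and the thresholds of the weighted problems.

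## A OMITTED PROOFS

### A.1 Proof of Lemma 2.2

A *sample* is a set of at most $k$ labeled examples, all positive in the positive version. Suppose some sample is consistent with at least one, and with at most a $\delta$ fraction, of the remaining targets. Give it to one of them and remove that target. Repeat while possible. At least a $1-\delta$ fraction of the pairs involving removed targets are separated.

Let $m'$ targets remain. Among the samples consistent with one of them, choose one that is inconsistent with the largest number $M$ of them. Give it to the $m'-M>\delta m'$ consistent targets. This separates $M(m'-M)$ remaining pairs, whereas any LP solution separates at most $m'M$ of them in expectation.

If $M\le\delta m'$, we obtain value at least $(1-\delta)\mathrm{SA}_2$. Otherwise $M(m'-M)\ge\delta\binom{m'}2$. In that case at least $\delta\binom m2$ pairs are separated in total, and the value is at least $\delta/2$. □

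### A.2 Proof of Lemma 3.2

Call the affected items *light*. Each light owner forms a block together with its groups, which are also light. Each other light group forms a block by itself. Under the usual law, these blocks are independent given the rest of the view.

Condition on the second player's plan and on the rest of its view. The expected divergence of its blocks from this product law is at most $D+H(\text{plan})=D+O(\ln L)$. The first player is independent of the second and uses each block with probability at most $f$. By Shearer's inequality for divergence from a product measure, the blocks it uses have expected divergence $O(f(D+\ln L))$.

By Pinsker's inequality, drawing the second player's entries on these blocks afresh changes the payoff by the stated amount. Each player's labels on its own choices are part of its plan and are not redrawn. Exchange the players and repeat. □

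### A.3 Proof of Lemma 3.3

To remove requests, add $B^3$ anchor owners of each type, and give every old and new owner $B^3$ new groups. A player forms its plan from the old part of its view. For each request, it inspects $B$ random new candidates and takes the first on which it has the requested color or pattern.

Except with probability $O(1/B)+e^{-\Omega(B)}$, all inspected candidates of both players are distinct and every request is met. Neither player then inspects its entries on the other's new items, so these entries are fresh draws. Letting $B\to\infty$ proves the first claim. The value of $B$ needed for a given loss depends only on that loss, on $k$, and on the least positive probability in the colors and in $R$.

For the second claim, start with a nearly optimal strategy with at most $L$ anchor items. Lemma 3.2 with $D=0$ and $f=2k/\sqrt L$ leaves at most $\sqrt L$ of them and loses $O(L^{-1/4}\sqrt{\ln L})$. Repeat while $L>L_0$. The losses sum to $O(L_0^{-1/4}\sqrt{\ln L_0})$, which is below $\varepsilon/4$ for a computable $L_0$. Remove the requests as above, and round the probabilities of the strategy to a sufficiently fine grid. Only finitely many strategies can result, and they can be enumerated. □

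### A.4 Proof of Lemma 4.1

Take $2^b$ distinct targets. At step $a$, choose an example $x_a$ that splits the current targets, pick $C_a$ from the smaller side, and keep the larger side. After $b$ steps, $C_{a'}(x_a)\ne C_a(x_a)$ whenever $a'>a$.

Fix an integer $n\ge5/\zeta^2$. For large $b$, the pigeonhole principle and Ramsey's theorem give a subsequence, indexed by $0,\dots,n$, with two properties. The label $C_a(x_a)$ is constant. The numbers $\mathbb E_{C'}C'(x_a)C'(x_{a'})$ for $a\ne a'$ lie in one interval of length $1/n$.

For $1\le a\le n$, the examples $x_{a-1},x_a$ have different labels under $C_a$. Use them as its tags, in the appropriate order. The functions $d_a(C')=C'(x^1_{C_a})-C'(x^0_{C_a})$ have norm at most one in $L^2(\mathcal C)$. They satisfy $|\langle d_a,d_{a'}\rangle|\le2/n$ when $|a-a'|\ge2$. Hence $\|\sum_af(C_a)d_a\|_2\le\sqrt{5n}$.

Remove these $n$ targets and repeat while at least $2^b$ remain. Give each leftover target two equal tags. Summing over the rounds bounds the required expectation by $\sqrt{5/n}\le\zeta$. If $m\ge2^b/\zeta$, at most $\zeta m$ targets are left over. □

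### A.5 Proof of Lemma 4.2

Draw random targets $D_1,\dots,D_{t-1},C'$, and draw their configurations $S_1,\dots,S_{t-1},S'$ from an optimal level-$t$ solution. Put $\Gamma_j=(D_i,S_i)_{i\le j}$. Independently choose $j\in\{0,\dots,t-2\}$ and $\ell\in\{0,\dots,L-1\}$ uniformly, and random targets $Z=(Z_1,\dots,Z_\ell)$. Write $(C,S)=(D_{j+1},S_{j+1})$ and
$$\omega=\big(C,\ C(S),\ Z_1(S),\dots,Z_\ell(S)\big).$$
Define $\omega'$ in the same way from $(C',S')$.

Given $(\Gamma_j,Z)$, the law of $(\omega,S)$ is a fractional map, since consistency of the marginals keeps $C$ uniform. By (1) with $W=(\Gamma_j,C,C(S))$, its expected average correlation is at most $\sqrt{w/L}$.

The target $C'$ is independent of $\Gamma_{t-1}$, so the chain rule gives
$$\sum_{j=0}^{t-2}I(D_{j+1},S_{j+1};\omega'\mid\Gamma_j,Z)=I(\Gamma_{t-1};\omega'\mid Z)\le wL .$$
Thus $(\omega,S)$ and $\omega'$ are on average within $\eta=\sqrt{wL/(t-1)}$ of being independent. It follows that the law of $S$ given $(\omega,\omega')$ is on average within $2\eta$ of $\lambda_\omega$. The same holds for $S'$ by symmetry.

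Given $(\omega,\omega')$, the LP payoff is at most $\Phi$ of the two conditional pattern laws. Replacing these by $\lambda_\omega[C']$ and $\lambda_{\omega'}[C]$ costs $4\eta$. Making $\omega,\omega'$ independent costs $\eta$. So the fractional map has expected value at least $\mathrm{SA}_t-5\eta$.

For large $L$, and then large $t$, the quantity $\text{value}-(2/\gamma)\mathbb E_\omega\mathrm{corr}(\lambda_\omega)$ has expectation at least $\mathrm{SA}_t-\gamma$. Enumerate the polynomially many outcomes $(\Gamma_j,Z)$ and maximize this quantity. Since values lie in $[0,1]$, both conclusions follow. □

**Remark 4.4.** Taking $\omega'=(C',S')$ in the chain rule bounds the total information by $k\ln|\mathcal X|$. At level $O_{k,\varepsilon}(\log N)$, independent rounding of the conditioned marginals then loses only an additive $O(\varepsilon^2)$, once $m\ge\varepsilon^{-2}$. Together with Lemma 2.2, this is the usual $N^{O_{k,\varepsilon}(\log N)}$-time approximation scheme for dense problems.

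### A.6 Proof of Lemma 5.3

We use the following theorem of Polishchuk and Spielman (1994). Let $U$ be a finite subset of a field. Let $P,P'$ be functions on $U^2$, where $P$ has degree at most $d$ on every row and $P'$ has degree at most $d$ on every column. Suppose they differ on less than an $\eta^2$ fraction of $U^2$, and $|U|>2\eta|U|+2d$. Then some polynomial of individual degree at most $d$ agrees with both outside a $2\eta^2$ fraction of $U^2$.

**Equations on a grid.** We may assume that $\nu$ is large and, at a constant-factor cost, that every variable occurs at most three times. Split the clauses into $O(\sqrt\nu)$ rows of at most $\sqrt\nu$ clauses. Greedily assign the variables to $O(\sqrt\nu)$ columns so that variables sharing a row get different columns. Take a prime field $\mathbb F$ of size $\Theta(\nu^4)$. Index the rows and columns by a large enough set $H\subseteq\mathbb F$ of size $h=O(\sqrt\nu)$.

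Let $W(x,y)$ stand for the value in row $y$ of its variable from column $x$. A clause becomes the equation $\prod(W(x,y)-c)=0$ over its literals, where $c\in\{0,1\}$ is the value satisfying the literal. Consistency between occurrences gives at most $h$ linear equations in each column. The system is solvable over $\mathbb F$ exactly when the formula is satisfiable.

Index the equations of each row and column by $i\in H$, padding with trivial ones, and interpolate their coefficients. This gives row polynomials $E_i(y;z)$ and column polynomials $E'_i(x;z)$. They have degree less than $h$ in the first argument and at most three in $z\in\mathbb F^H$. Put $Z(y)=\prod_{c\in H}(y-c)$, $d=3h$, and $U=\mathbb F\setminus H$.

**The base game.** One player receives $y\in U$, and the other independently receives $x\in U$. Each answers with three univariate polynomials $(f,a,b)$ of degree at most $d$. For all $i\in H$, the row answer must satisfy $E_i(y;f|_H)=Z(y)a(i)$, and the column answer must satisfy $E'_i(x;f|_H)=Z(x)b(i)$. Such answers always exist. The players win if the row triple at $x$ equals the column triple at $y$.

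Suppose the system has a solution $W$. Extend it to individual degree less than $h$. Each $E_i(y;W(\cdot,y)|_H)$ vanishes for $y\in H$. It therefore equals $Z(y)A(i,y)$ for a polynomial $A$ of individual degree at most $d$. The columns give $B(x,i)$ in the same way. The restrictions of $(W,A,B)$ always win.

Conversely, suppose the players win with probability greater than $0.99$. Apply the cited theorem to each of the three components with $\eta=0.1$, obtaining $W,A,B$. Distinct polynomials of degree at most $d$ differ on more than half of $U$. So at least $88\%$ of the row answers are restrictions of $(W,A,B)$.

The equation $E_i(y;W(\cdot,y)|_H)=Z(y)A(i,y)$ has degree $O(h)$ and holds at all these rows. It is thus a polynomial identity. Setting $y\in H$ gives the row equations, and the column equations follow symmetrically. Hence the formula is satisfiable.

**Repetition.** Suppose the formula is unsatisfiable, and play $r$ copies in parallel. Let $I$ be a set of $O_\delta(1)$ coordinates that are all won with probability at least $\delta/2$. Condition on winning them, on their questions, and on the common triples at their crossing points.

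With the questions in $I$ fixed, this is a product event on the two players' remaining questions, which therefore stay independent. By Jensen's inequality, their average divergence from uniform is at most $3|I|\ln|\mathbb F|+\ln(2/\delta)$. For a large enough $r=O_\delta(\log\nu)$, some coordinate $j\notin I$ has a question pair within $0.005$ of uniform on average.

The players can embed the base game in coordinate $j$ by privately sampling their other questions. So this coordinate is won with conditional probability at most $0.995$. Adding $O(\log(2/\delta))$ such coordinates in turn shows that the repeated game has value less than $\delta/2$.

**The agreement game.** A vertex consists of $r$ row questions, $r$ column questions, and a copy index with $|\mathbb F|^{6r(d+1)}$ possible values. A label consists of legal answers to its $2r$ questions. For two vertices, the $j$th row of each crosses the $j$th column of the other. The maps $\pi_{uv}$ and $\pi_{vu}$ list the triples at these $2r$ crossing points in a common order.

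We have $|\Sigma_u|,|\Lambda|\le n=2^{O(\sqrt\nu\log^2\nu)}$. Satisfiable formulas give value one. Any labeling gives a strategy for the repeated game, in which each player privately samples the rest of a vertex. Unsatisfiable formulas therefore give value at most $\delta$.

Finally, two distinct labels of $u$ differ in a polynomial that $\pi_{uv}$ evaluates at one coordinate of $v$. They collide at no more than a $d/|U|=O(\nu^{-7/2})$ fraction of the vertices, which is less than $1/\ln^5n$. □

### A.7 Proof of Theorem 6.1

**The lower bound.** Among $m'$ remaining targets, choose a splitting example and keep the smaller side, up to $k$ times. The resulting sample is consistent with between one and $\max\{1,2^{-k}m'\}$ of them. Give it to one of these, remove that target, and repeat. At least a $1-2^{-k}$ fraction of all pairs are separated.

**Two templates.** Both have one type, width $k$, pattern $\sigma=1^k$, and one color. In $\mathcal T_1$, the color is uniform on $\{0^k,1^k\}$. In $\mathcal T_2$, it is $1^k$ with probability $1/2$, and otherwise has a single zero in a uniform position. Both templates are separating. Both have planted value one in either version, by coupling the patterns so that exactly one equals $1^k$. By Lemma 5.2, it suffices to bound from below the probability that two players clash.

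We use the following estimate. Let $y$ be uniform in $\{\pm1\}^L$, and let $g_i(y)\ge0$ satisfy $\sum_ig_i\le1$. Define either $M_{ij}=\mathbb E[g_iy_j]$ for all $i,j$, or $M_{ij}=\mathbb E[g_iy_iy_j]$ for all $i,j$. Then
$$\tfrac14\Big(1+\sum_{i,j}M_{ij}M_{ji}\Big)\ge\tfrac18. \tag{4}$$
To see this, let $\bar y$ be $-y$ in the first case, and $y$ with coordinate $i$ flipped in the second. Parseval's identity gives
$$\sum_{j\ne i}M_{ij}^2\le\tfrac14\,\mathbb E\big(g_i(y)-g_i(\bar y)\big)^2\le\tfrac12\,\mathbb E g_i .$$
Hence $\sum_{i,j}M_{ij}M_{ji}\ge-\sum_{i\ne j}M_{ij}^2\ge-1/2$.

Below, $y_i=1$ means that a player has pattern $1^k$ on anchor group $i$.

**Unrestricted teaching with $k=1$.** Use $\mathcal T_1$, and let $g_i(y)$ be the probability of choosing anchor group $i$. Given both views, the other player agrees on the chosen example with probability $\frac12(1+\sum_ig_i(y)y_iy'_i)$. The clash probability is therefore the left side of (4) in the second case. Thus $\alpha_1\le7/8$.

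**Positive teaching.** Use $\mathcal T_2$. Count a pair as separated whenever either player has label zero on a choice of the other, and pad each choice to $k$ distinct examples. Both changes can only increase the payoff.

Let $x_g$ be the fraction of a player's examples in group $g$. Call a group with largest $x_g$ its *main* group, and put $e=\mathbb E[1-\max_gx_g]$. Let $s_2,s_3$ be the elementary symmetric polynomials of degrees two and three in the $x_g$. Then $s_3\le s_2/3$ and $s_2\ge(1-\max_gx_g)/2$. The other player has no zero on the chosen examples with probability
$$\prod_g\Big(1-\frac{x_g}2\Big)\ge\frac12+\frac{s_2}4-\frac{s_3}8\ge\frac12+\frac{1-\max_gx_g}{10}.$$
So the clash probability is at least $e/5$.

Next let $g_i(y)$ be the probability that anchor group $i$ is the main group. By the first case of (4), each player has pattern $1^k$ on the other's main group with probability at least $1/8$ jointly. A zero on a choice outside the main groups occurs with probability at most $e$. The clash probability is therefore at least $\max\{e/5,\,1/8-e\}\ge1/48$. When $k=1$, we have $e=0$, and the bound is $1/8$.

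**Unrestricted teaching with any $k$.** Use $\mathcal T_1$. A *literal* is a used anchor group together with the player's pattern on it. For a large constant $B$, choose a set $I$ of literals maximizing $B^{|I|}\Pr[\text{the plan contains }I]$. The event that the plan contains $I$ has probability at least $B^{-k}$. Given this event, maximality shows that each anchor group outside $I$ is used with probability at most $2/B$.

Condition both players on this event, and apply Lemma 3.2 with $D=k\ln B$. Use $f=2k/\sqrt L$ repeatedly while the bound $L$ on the number of items exceeds $B$, and then use $f=2/B$ once. The payoff changes by $O(B^{-1/4}\sqrt{\ln B})$ in total.

The only anchor groups left are those of $I$, on which the players agree. On each of the at most $2k$ other chosen groups, they agree independently with probability $1/2$. For $B$ large in terms of $k$, the original clash probability is thus at least $B^{-2k}4^{-k}/2$. This bound does not depend on the strategy, so $\alpha_k<1$. □
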